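# A Two-Sided Sampling Dependent Error Bound for Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error of randomized column subset selection depends on the sampling probabilities. For every matrix and every sampling distribution, we bound the error from above and from below by the same deterministic expression, in every unitarily invariant norm. No assumption is made on the spectrum, the coherence or the leverage scores. The expression is given by a semidefinite program over $t$-tuples of columns. For $\ell$ sampled columns, the upper bound evaluates it at sample size $\ell/\log\ell$ and the lower bound at $\widetilde O(\ell^{1+1/t})$. The exponent $1+1/t$ is optimal for every $t$. Taking $t=\lceil\log\ell\rceil$ determines, up to a polylogarithmic factor, how many samples any distribution needs on any matrix. As a consequence, for each fixed $t$ a deterministic polynomial-time algorithm selects $\widetilde O(\ell^{1+1/t})$ columns that match the error of $\ell$ random columns on the given instance. The same theorem gives matching bounds for the Nyström method and for the smallest eigenvalue of a regularized sampled covariance matrix.

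## 1. Introduction

In **column subset selection (CSS)**, a matrix $A\in\mathbb R^{m\times n}$ is approximated by its projection $P_CA$ onto the span of a submatrix $C$ of its columns. The simplest randomized method draws $\ell$ columns independently from a distribution $p=(p_1,\dots,p_n)$. We ask how the error $\|A-P_CA\|$ depends on $A$, $p$ and $\ell$.

Yang et al. (2015) posed this question for the spectral norm. They bounded the error by two quantities that compare $p$ with the statistical leverage scores, and used the bound to rank and design distributions. They asked for analogues in the Frobenius norm and for other matrix algorithms. An upper bound alone, however, cannot show that one distribution is better than another. That requires a matching lower bound for the same matrix.

The obstacle is that a random sample can be good for two different reasons. Many columns may each contribute a little to a direction, which is the effect captured by matrix concentration. Alternatively, a few sampled columns may nearly cancel and expose a direction to which each of them is almost orthogonal. By the birthday paradox, such cancellations can occur long before any concentration argument applies. The exposed directions can then cancel with each other in turn.

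We show that both effects are accounted for by one matrix $Q_t(L)$, which depends on $A$, $p$, an order $t$ and a nominal sample size $L$. For fixed accuracy and confidence,

$$
(1-\epsilon)\,\|Q_t(L_+)^{1/2}A\|\;\le\;\|A-P_CA\|\;\le\;(1+\epsilon)\,\|Q_t(L_-)^{1/2}A\|,
$$

where $L_-\asymp\ell/\log\ell$ and $L_+\asymp t^3\ell^{1+1/t}\log^5\ell$. The main work is the lower bound. It says that cancellations among logarithmically many columns, applied recursively, explain everything that random sampling achieves.

We know of no earlier deterministic expression that is tight in this sense for all matrices and all distributions. It has three uses: (i) it compares sampling distributions by their true errors; (ii) it shows that an analysis based on single columns loses at most a square in the sample size, up to logarithms, and can lose that much; (iii) it derandomizes column sampling on every instance.

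Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 gives the example showing that they are sharp. Section 6 proves the main theorem. The remaining proofs are in the supplement.

## 2. Related Work

Most guarantees for CSS compare the error with that of the best rank-$k$ approximation. They include bounds for leverage sampling (Drineas et al., 2008), uniform sampling under incoherence (Gittens, 2011), ridge leverage sampling (Alaoui & Mahoney, 2015; Cohen et al., 2017) and general probabilities (Yang et al., 2015). These are upper bounds, and they require $\ell p_i$ to dominate a leverage score. The lower bounds of Boutsidis et al. (2011) and Guruswami & Sinop (2012) hold for particular hard matrices. The deterministic algorithms in those two papers likewise target worst-case guarantees. Epperly et al. (2026) give a recent survey.

The closest two-sided result is due to Dereziński, Liang, Liao & Mahoney (2020). They approximate the expected residual projection by a matrix $(I+\gamma AA^\top)^{-1}$ in the semidefinite order. Their theorem needs a Hanson–Wright condition, which holds for sub-Gaussian sketches but fails for general column sampling. Exact expectation formulas are known for determinantal sampling (Dereziński, Khanna & Mahoney, 2020).

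Our order-one matrix is a regularized version of Tyler's scatter estimator (Tyler, 1987; Sun et al., 2014), related to the transform of Forster (2002). The order-one *upper* bound is essentially what one obtains from the reweighting theorem of Cohen et al. (2015) and the matrix Chernoff inequality. Our contributions are the higher orders, the lower bound and their consequences.

Measuring what polynomial estimators can achieve is the viewpoint of the low-degree method in statistics (Schramm & Wein, 2022). One of our steps adapts the decoupling analysis of random subdictionaries (Tropp, 2008; Chrétien & Darses, 2012), and another uses the theorem of Park & Pham (2024). Sampling with bounded independence was used for spectral sparsification by Doron et al. (2020).

## 3. Preliminaries

Write $A=(a_1,\dots,a_n)$. For $W\subseteq[n]$, let $A_W$ be the corresponding submatrix and let $p^W=\prod_{i\in W}p_i$. On vectors, $\|\cdot\|$ is the Euclidean norm and $\|y\|_R^2=y^\top Ry$. On matrices, $\|\cdot\|$ is any unitarily invariant norm and $\|\cdot\|_2$ is the spectral norm. Logarithms are natural.

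Let $S$ be the set of distinct indices among $\ell\ge2$ independent draws from $p$, and let $C=A_S$. A union bound gives

$$
|S|\le \ell,\qquad \Pr(W\subseteq S)\le \ell^{|W|}p^W\quad\text{for all }W. \tag{1}
$$

Fix an integer $t\ge1$. Let $\mathcal W$ be the family of nonempty subsets of $\{i:p_i>0\}$ with at most $t$ elements. A **decomposition** over $A$ is a family $g=(g_W)_{W\in\mathcal W}$ with $g_W\in\operatorname{span}(A_W)$. For $R\succeq0$ and $L>0$, put

$$
\bar g=\sum_W g_W,\qquad g[T]=\sum_{W\supseteq T}g_W,\qquad
\mathcal V_{R,L}(g)=\sum_{T\in\mathcal W}\frac{\|g[T]\|_R^2}{L^{|T|}p^T}.
$$

If $R\succ0$, then $\mathcal V_{R,L}(g)=0$ forces $g=0$, by downward induction on $|W|$.

The quantity $\mathcal V$ is a variance. Let $z_i$ be $2t$-wise independent random variables with mean $1$ and variance at most $1/(Lp_i)$. We call $\{i:z_i\neq0\}$ a **batch of rate $L$**. The vector

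$$
f=\sum_W\Big(\prod_{i\in W}z_i\Big)g_W=\bar g+\sum_{T\in\mathcal W}\Big(\prod_{i\in T}(z_i-1)\Big)g[T]
$$

lies in the span of the columns in the batch. It is a Horvitz–Thompson estimator of degree $t$, and the right side is its Hoeffding decomposition. The products on the right are centered and uncorrelated, so

$$
\mathrm Ef=\bar g,\qquad \mathrm E\|f-\bar g\|_R^2\le\mathcal V_{R,L}(g). \tag{2}
$$

A **Poisson batch** makes a Poisson$(L)$ number of draws from $p$, and takes $z_i$ to be the multiplicity of $i$ divided by $Lp_i$. For this batch, (2) is an equality.

## 4. Main Result

Define a map $\Psi$ on positive semidefinite $m\times m$ matrices by

$$
y^\top\Psi(R)\,y=\min_g\Big\{\|y-\bar g\|^2+\mathcal V_{R,L}(g)\Big\}. \tag{3}
$$

This is a least squares problem. It measures the bias of an estimator of $y$ in the Euclidean norm, and its variance in the norm given by $R$.

The map $\Psi$ is monotone, satisfies $0\preceq\Psi(R)\preceq I$, and preserves positive definiteness. Hence the iterates $Q^{(0)}=I$ and $Q^{(j+1)}=\Psi(Q^{(j)})$ are positive definite and decrease. We define

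$$
Q_t(L)=\lim_{j\to\infty}Q^{(j)}.
$$

This matrix is nonincreasing in both $t$ and $L$.

**Theorem 1.** *There is an absolute constant $K$ such that the following holds for all $A$, $p$, $\ell\ge2$, $t\ge1$ and $\epsilon,\delta\in(0,\frac12]$. Let*

$$
L_-=\frac{\epsilon\,\ell}{K\log\frac{\ell}{\epsilon\delta}},\qquad
L_+=\frac{K\,t^3\,\ell^{1+1/t}}{\epsilon\delta}\log^5\frac{\ell}{\epsilon\delta}.
$$

*(i) With probability at least $1-\delta$, we have $I-P_C\preceq(1+\epsilon)\,Q_t(L_-)$.*

*(ii) We have $\mathrm E[I-P_C]\succeq(1-\epsilon\delta)\,Q_t(L_+)$. Moreover, for each matrix $Y$ with $m$ rows and each unitarily invariant norm, with probability at least $1-\delta$,*

$$
\|Y-P_CY\|\ge(1-\epsilon)\,\|Q_t(L_+)^{1/2}Y\|.
$$

*In particular, with probability at least $1-2\delta$,*

$$
(1-\epsilon)\,\|Q_t(L_+)^{1/2}A\|\le\|A-P_CA\|\le(1+\epsilon)\,\|Q_t(L_-)^{1/2}A\|.
$$

**Remark:** For $t=\lceil\log\ell\rceil$ and fixed $\epsilon,\delta$, we have $L_-=\Omega(\ell/\log\ell)$ and $L_+=O(\ell\log^8\ell)$. Neither depends on the dimensions or the conditioning of $A$. Part (ii) uses only (1). It therefore also holds for uniform sampling without replacement, and for projection determinantal processes with marginals $\ell p_i$.

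### 4.1. More about $Q_t(L)$ and the tradeoff in $t$

One can bound $Q_t(L)$ from either side by exhibiting a single matrix.

**Lemma 1.** *The matrix $Q=Q_t(L)$ satisfies $\Psi(Q)=Q$. Furthermore:*

*(a) If $0\preceq R\preceq\Psi(R)$, then $R\preceq Q$.*

*(b) If $R\succ0$ and $\Psi(R)\preceq R$, then $Q\preceq R$.*

*(c) If $0\preceq R\preceq I/2$ and $\mathcal V_{R,L}(g)\ge2\|\bar g\|_R^2$ for all $g$, then $R\preceq Q$.*

**Remark:** The condition $R\preceq\Psi(R)$ says that the quadratic form $\|y-\bar g\|^2+\mathcal V_{R,L}(g)-\|y\|_R^2$ in $(y,g)$ is nonnegative. This is a linear matrix inequality in $R$. Thus $Q_t(L)$ is the unique maximizer of $\operatorname{tr}R$ in a semidefinite program of size $(m+n)^{O(t)}$.

For $t=1$ and $R\succ0$, formula (3) becomes

$$
\Psi(R)=\Big(I+L\sum_{i:\,a_i\ne0}p_i\frac{a_ia_i^\top}{a_i^\top Ra_i}\Big)^{-1}.
$$

Suppose that $Lp_i\ge a_i^\top(AA^\top+\lambda I)^{-1}a_i$ for all $i$. Then Lemma 1(b) applies to $R=\lambda(AA^\top+\lambda I)^{-1}$ and gives $\|Q_1(L)^{1/2}A\|_2^2\le\lambda$. This is the usual guarantee for ridge leverage sampling.

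For $A=I_n$ and uniform $p$, we have $Q_1(n)=0$, although spanning requires about $n\log n$ draws. So the logarithm in $L_-$ is necessary. The next theorem shows that the exponent in $L_+$ is also necessary.

**Theorem 2.** *For each $t$ there is $c_t>0$ with the following property. For infinitely many $\ell$ and every $M>0$, there is a matrix $A$ such that, under uniform sampling,*

$$
\Pr\big(\|A-P_CA\|_2\le\sqrt2\big)\ge0.99
\qquad\text{and}\qquad
\|Q_t(c_t\ell^{1+1/t})^{1/2}A\|_2\ge M/\sqrt2 .
$$

### 4.2. Attaining the error bound deterministically

Theorem 1(ii) shows that independent sampling cannot beat $Q_t(L_+)$. On the other hand, attaining $Q_t(L)$ needs only $2t$-wise independence within each batch. Together these facts remove the randomness.

**Theorem 3.** *Suppose $\|A\|_2\le1$, and let $\kappa\ge1$ be an upper bound on $\max_{W\subseteq[n]}\|A_W^\dagger\|_2$. Let $t\le\lceil\log\ell\rceil$ and $\epsilon,\zeta\in(0,\frac12]$. Given these data and $p$, a deterministic algorithm selects a submatrix $C'$ with*

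$$
O\big(t^3\,\ell^{1+1/t}\,\epsilon^{-2}\log^6(\ell/\epsilon)\big)
$$

*columns such that, simultaneously for all $Y$ and all unitarily invariant norms,*

$$
\|Y-P_{C'}Y\|\le(1+\epsilon)\operatorname{median}\|Y-P_CY\|+\zeta\|Y\|.
$$

*It uses $(mn\ell/\epsilon)^{O(t)}\log(\kappa/\zeta)$ exact arithmetic operations and symmetric eigendecompositions.*

**Remark:** For rational $A$, one can take $\log\kappa$ polynomial in the input length, and $\zeta$ exponentially small. The benchmark is the actual error of random sampling on $A$, however much smaller it may be than a worst-case guarantee.

### 4.3. Subsequent Applications

**Rank-$k$ approximation.** Let $A_k$ be the best rank-$k$ approximation of $A$. Let $V_1\in\mathbb R^{n\times k}$ hold its right singular vectors, with rows $v_i^\top$, and let $r_i$ be the columns of $A-A_k$. Assume all $p_i>0$, and put

$$
c=\max_i\frac{\|v_i\|^2}{kp_i},\qquad G=\sum_i\frac{\|r_i\|^2}{p_i}v_iv_i^\top .
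$$

The number $c$ is the quantity $c(\mathbf s)$ of Yang et al. (2015).

**Corollary 1.** *Take $\epsilon=\frac12$ and suppose $L_-\ge4kc$. With probability at least $1-\delta$, for both $\xi=2$ and $\xi=F$,*

$$
\|A-P_CA\|_\xi^2\le\|A-P_CA_k\|_\xi^2\le\|A-A_k\|_\xi^2+\frac{6}{L_-}\|G^{1/2}\|_\xi^2 .
$$

This uses only order one. Since $\operatorname{tr}G\le kc\,\|A-A_k\|_F^2$, it gives a Frobenius bound of the kind Yang et al. asked for. It also gives their spectral bound without its second term, up to constants and the argument of the logarithm. The trace of $G$ is minimized by $p_i\propto\|v_i\|\,\|r_i\|$. When the residual columns have equal norms, this is their square-root distribution.

**Nyström approximation.** The Nyström residual of the kernel matrix $A^\top A$ is $A^\top(I-P_C)A$ (Gittens, 2011). Theorem 1 therefore bounds its spectral and trace norms from both sides, for every kernel matrix and every landmark distribution.

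**Least squares and smallest eigenvalues.** Fix $\lambda>0$. Form $Q_t(L)$ for the stacked matrix $\binom{A}{\sqrt\lambda I_n}$, and let $\lambda\,\Theta(L)$ be its leading $m\times m$ block.

**Corollary 2.** *With probability at least $1-2\delta$,*

$$
(1-\epsilon)^2\,\|\Theta(L_+)\|_2\le\frac1{\lambda_{\min}(CC^\top+\lambda I)}\le(1+\epsilon)\,\|\Theta(L_-)\|_2 .
$$

*The same statement holds for $\operatorname{tr}(CC^\top+\lambda I)^{-1}$, with traces in place of spectral norms.*

The trace is the posterior variance of Bayesian linear regression on the sampled points. Matrix Chernoff and comparison inequalities (Tropp, 2012; 2026) give sufficient conditions for the smallest eigenvalue to be large. Corollary 2 gives a condition that is also necessary, up to polylogarithmic oversampling.

## 5. An Example

We prove Theorem 2. Let $d\ge10\cdot2^{t+1}$, and work in the orthogonal sum of a line $\mathbb Re_0$ and $d$ copies of $\mathbb R^t$. In the $j$th copy, let $w_{j,0},\dots,w_{j,t}$ be the unit vertices of a regular simplex centered at the origin.

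The columns of $A$ are $Me_0$ and all vectors $w_{j,i}+\alpha e_0$, for a small $\alpha>0$. Thus $n=d(t+1)+1$. Put $x=2(10/d)^{1/(t+1)}\le1$ and $\ell=\lceil2nx\rceil$. Then $d/4\ge c_t\ell^{1+1/t}$ for a suitable $c_t>0$.

*The true error is small.* Draw each column an independent Poisson$(x)$ number of times. A given simplex is drawn completely with probability at least $(x/2)^{t+1}=10/d$. So some simplex is drawn completely, except with probability $e^{-10}$. The total number of draws exceeds $\ell\ge80$ with probability at most $e^{-\ell/6}$.

The columns of a complete simplex sum to $(t+1)\alpha e_0$. Hence, with probability at least $0.99$,

$$
\|A-P_CA\|_2\le\|A-e_0e_0^\top A\|_2=\sqrt{(t+1)/t}\le\sqrt2 .
$$

*Order $t$ does not detect this.* Let $L=d/4$, and first set $\alpha=0$. Consider the estimator $f$ of (2) for a Poisson batch. Its component $f_j$ in any one of the $d+1$ summands vanishes unless the batch contains a column from that summand. That event has probability at most $1/4$.

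By Cauchy–Schwarz, $\|\mathrm Ef_j\|^2\le\frac14\mathrm E\|f_j\|^2$. Summing over $j$ gives $\mathcal V_{I,L}(g)\ge3\|\bar g\|^2$.

Now write $g_W=A_Wx_W$. At $\alpha=0$, any $t$ columns are linearly independent, so $\mathcal V_{I,L}(g)-2\|\bar g\|^2$ is a positive definite form in the coefficients $(x_W)$. It remains so for small $\alpha>0$. Lemma 1(c) gives $Q_t(d/4)\succeq I/2$, and the column $Me_0$ completes the proof. ∎

## 6. Analysis

The lower bound rests on the following theorem. It says that if every estimator of degree $t$ has variance at least its squared mean, then the random span is nearly orthogonal to each fixed vector.

**Theorem 4.** *Let $B$ be any matrix with $n$ columns, and let $P_W$ project orthogonally onto $\operatorname{span}(B_W)$. Let $\eta\in(0,\frac12]$ and $L\ge K\eta^{-1}t^3\ell^{1+1/t}\log^5(\ell/\eta)$. Suppose that*

$$
\|\bar h\|^2\le\mathcal V_{I,L}(h)\quad\text{for every decomposition $h$ over $B$.} \tag{4}
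$$

*Then $\mathrm EP_S\preceq\eta I$ for every random set $S$ satisfying (1).*

To prove it, we merge sampled columns into clusters whenever their spans overlap noticeably. We use (4) to show that the merging stops before any cluster has more than $t$ columns. We then show that the spans of the final clusters are jointly almost orthogonal.

We need two known results.

**Theorem 5 (Matrix Chernoff).** *Let $Z$ be a sum of independent positive semidefinite matrices, each of spectral norm at most $b$, with $\|\mathrm EZ\|_2\le b$. For $u\ge1$,*

$$
\Pr(\|Z\|_2\ge ub)\le8e^{-u}\operatorname{tr}(\mathrm EZ)/b .
$$

This is the intrinsic dimension form (Tropp, 2015, Chapter 7). To obtain these constants, start from $\mathrm E\operatorname{tr}e^{Z/b}\le\operatorname{tr}e^{(e-1)\mathrm EZ/b}$ (Tropp, 2012). Subtract $\operatorname{tr}I$, use $e^{(e-1)x}-1\le5x$ on $[0,1]$, and apply Markov's inequality.

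**Theorem 6 (Park & Pham, 2024).** *There is an absolute constant $K_0\ge2$ with the following property. Let $\mathcal F$ be a nontrivial increasing family of subsets of a finite set, whose minimal members have at most $\ell$ elements, where $\ell\ge2$. Call $\mathcal G$ a cover if every member of $\mathcal F$ contains a member of $\mathcal G$. Suppose every cover satisfies $\sum_{G\in\mathcal G}x^{|G|}>\frac12$. Then keeping each element independently with probability $\min(1,K_0x\log\ell)$ produces a member of $\mathcal F$ with probability at least $\frac12$.*

### 6.1. Bounding $I-P_C$ from above

Fix $R$ with $0\prec R\preceq I$ and $\Psi(R)\preceq R$. Draw independent, identically distributed batches of rate $L$. Let $\Pi_j$ project onto the span of the vectors $R^{1/2}a_i$ in the $j$th batch, and let $\bar\Pi=\mathrm E\Pi_j$. Let $N_j$ project onto the common kernel of $\Pi_1,\dots,\Pi_j$, with $N_0=I$. Set

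$$
\beta=\epsilon/8,\qquad X_j=\bar\Pi^{1/2}N_j\bar\Pi^{1/2},\qquad \phi_j=\operatorname{tr}\big[X_j(X_j-\beta I)_+\big].
$$

Both $\phi_0$ and $\|X_0\|_2$ are at most $\operatorname{tr}\bar\Pi$, which is at most the mean batch size.

**Lemma 2.** *Conditionally on the first $j$ batches, $\mathrm E\phi_{j+1}\le(1-\beta)\phi_j$. Suppose $\|X_j\|_2\le2\beta$, which holds whenever $\phi_j\le2\beta^2$. Then the projection $P$ onto the columns of $A$ in the first $j$ batches satisfies $I-P\preceq(1+\epsilon)R$.*

*Proof.* We have

$$
N_{j+1}=N_jN_{j+1}N_j\preceq N_j-N_j\Pi_{j+1}N_j .
$$

Thus $X_{j+1}\preceq X_j$, and conditionally $\mathrm EX_{j+1}\preceq X_j-X_j^2$.

If $v$ is a unit eigenvector of $X_{j+1}$ with eigenvalue $\lambda$, then $v^\top(X_j-\beta I)_+v\ge(\lambda-\beta)_+$. Hence $\phi_{j+1}\le\operatorname{tr}[X_{j+1}(X_j-\beta I)_+]$, and

$$
\mathrm E\phi_{j+1}\le\operatorname{tr}\big[(X_j-X_j^2)(X_j-\beta I)_+\big]\le(1-\beta)\phi_j .
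$$

Next we show that $I-R\preceq2\bar\Pi$. Given $y$, take an optimal $g$ in (3), and put $r=y-\bar g$ and $x=(2I-R)y$. Expanding both sides verifies that

$$
\|x-\bar g\|_R^2=\|r\|^2+y^\top R(I-R)y-\|r-Ry\|_{I-R}^2 .
$$

Also $\|r\|^2+\mathcal V_{R,L}(g)\le y^\top Ry$. With $f$ as in (2), it follows that

$$
x^\top R^{1/2}(I-\bar\Pi)R^{1/2}x\le\mathrm E\|x-f\|_R^2\le y^\top R(2I-R)y=x^\top R^{1/2}(2I-R)^{-1}R^{1/2}x .
$$

Therefore $I-\bar\Pi\preceq(2I-R)^{-1}\preceq(I+R)/2$, as claimed.

Finally, for any $y$, let $v=(I-P)y$ and $w=R^{-1/2}v$. Then $N_jw=w$. Since $\|N_j\bar\Pi N_j\|_2=\|X_j\|_2\le2\beta$, we get $\|v\|^2=w^\top Rw\ge(1-4\beta)\|w\|^2$. Hence

$$
\|v\|^2=v^\top y\le\|w\|\,\|y\|_R\le(1-4\beta)^{-1/2}\|v\|\,\|y\|_R .
$$

The lemma follows because $(1-4\beta)^{-1}\le1+\epsilon$. ∎

*Proof of Theorem 1(i).* Let $r=\lceil\beta^{-1}\log(\ell/(\beta^2\delta))\rceil$ and $L=\ell/(4r)$. For large $K$ we have $L\ge L_-$. Take $R$ to be any iterate $Q^{(j)}$ at rate $L$, and read $r$ Poisson batches consecutively from one sequence of draws.

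If $L\le2\beta$, Lemma 2 applies with no batches at all. Otherwise $\ell\ge8\log(2/\delta)$, and the batches use more than $\ell$ draws with probability at most $(e/4)^\ell\le\delta/2$. Moreover,

$$
\Pr(\phi_r>2\beta^2)\le\frac{e^{-\beta r}L}{2\beta^2}\le\frac\delta2 .
$$

So $I-P_C\preceq(1+\epsilon)Q^{(j)}$ with probability at least $1-\delta$. These events decrease in $j$, so the same holds for the limit $Q_t(L)\preceq Q_t(L_-)$. ∎

### 6.2. Bounding the weight of clusters

We begin the proof of Theorem 4. Discard indices with $p_i=0$, and set

$$
\nu=\frac\eta3,\qquad \Lambda=\frac{2K_0\log\ell}{\nu},\qquad D=4\Lambda\ell,\qquad u=\log(5000D),
$$

$$
\theta=\frac1{64u^2},\qquad \gamma=\frac{\theta}{2t^2},\qquad s=\frac{\gamma L}{3t},\qquad \omega=\frac{4\ell}{s}=\frac{24t^3\ell}{\theta L}.
$$

Since $u=O(\log(\ell/\eta))$, the assumption on $L$ gives, for large $K$,

$$
\omega\le\theta/\Lambda\le\tfrac12,\qquad 2\ell\omega^t\le\nu. \tag{5}
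$$

Call two index sets $W,W'$ **linked** if $\operatorname{tr}(P_WP_{W'})\ge\theta$.

A **shape** is an ordered rooted tree in which each internal node has two children. There are at most $4^{j-1}$ shapes with $j$ leaves. A subtree consists of a node and all its descendants.

For a shape $\tau$, a **$\tau$-cluster** is a labelling $\chi$ of its leaves by distinct indices such that, at every internal node, the label sets of the two child subtrees are linked. For a full or partial labelling with label set $W$, write $P_\chi=P_W$ and $w_x(\chi)=x^{|W|}p^W$. Define

$$
\Gamma_\tau(x)=\Big\|\sum_{\tau\text{-clusters }\chi}w_x(\chi)P_\chi\Big\|_2 .
$$

If $\tau$ has $j$ leaves, then $\Gamma_\tau(x)=x^j\,\Gamma_\tau(1)$.

**Lemma 3.** *Suppose $\Gamma_{\tau'}(x)\le\gamma$ for all shapes $\tau'$ with at most $t$ leaves. Let $\tau$ be a shape whose proper subtrees have at most $t$ leaves. Let $\chi_0$ label a nonempty set $J$ of its leaves, and let $r(J)$ be the number of maximal subtrees with no leaf in $J$. Then*

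$$
\sum_{\tau\text{-clusters }\chi\text{ extending }\chi_0}w_x(\chi)\le(2t)^{-r(J)}\,w_x(\chi_0).
$$

*Proof.* Fix a set $U$ with $|U|\le t$ and a shape $\tau'$ with at most $t$ leaves. The $\tau'$-clusters linked to $U$ have total weight at most

$$
\theta^{-1}\operatorname{tr}\Big(P_U\sum_\chi w_x(\chi)P_\chi\Big)\le\frac{t\gamma}\theta=\frac1{2t}.
$$

Label the $r(J)$ missing subtrees in order of decreasing depth of their roots. The sibling of a missing subtree contains a leaf of $J$. Every missing subtree inside that sibling is therefore deeper, and has already been labelled. So at each step we choose a cluster linked to a known set of at most $t$ indices, which contributes a factor of at most $1/(2t)$. ∎

The next lemma is the only place where (4) is used.

**Lemma 4.** *Every shape $\tau$ with at most $t$ leaves satisfies $\Gamma_\tau(s)\le\gamma$.*

*Proof.* Otherwise there is $x<s$ at which the maximum of $\Gamma_\tau(x)$ over these shapes equals $\gamma$. Lemma 3 applies at this $x$. Choose a maximizing $\tau$ and a unit vector $y$ with $\sum_\chi w_x(\chi)P_\chi y=\gamma y$. Define a decomposition by

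$$
h_W=\sum_{\tau\text{-clusters }\chi\text{ with label set }W}w_x(\chi)P_\chi y .
$$

Then $\|\bar h\|^2=\gamma^2$.

For a labelling $\chi_0$ of a nonempty leaf set $J$ by distinct indices, let $h[\chi_0]$ be the sum of $w_x(\chi)P_\chi y$ over the $\tau$-clusters extending $\chi_0$. Cauchy–Schwarz and Lemma 3 give

$$
\frac{\|h[\chi_0]\|^2}{w_x(\chi_0)}\le(2t)^{-r(J)}\sum_{\chi\text{ extending }\chi_0}w_x(\chi)\|P_\chi y\|^2 .
$$

For fixed $J$, the right sides sum over $\chi_0$ to $(2t)^{-r(J)}\gamma$.

The vector $h[T]$ is the sum of $h[\chi_0]$ over the partial labellings with label set $T$, and there are at most $t^{|T|}$ of them. Since $tx/L<1$, another use of Cauchy–Schwarz yields

$$
\mathcal V_{I,L}(h)\le\sum_{J\neq\emptyset}\Big(\frac{tx}L\Big)^{|J|}(2t)^{-r(J)}\gamma\le\frac{tx\gamma}{L}\sum_{J\ne\emptyset}(2t)^{-r(J)} .
$$

The set $J$ is determined by the $r(J)$ roots of its missing subtrees, and $\tau$ has fewer than $2t$ nodes. The last sum is therefore at most $(1+\frac1{2t})^{2t}<3$. This gives $\mathcal V_{I,L}(h)<3ts\gamma/L=\gamma^2$, contradicting (4). ∎

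Let $\mathcal K$ be the family of label sets of clusters with at most $t$ leaves, and put $q_W=\ell^{|W|}p^W$. Since $\ell/s=\omega/4$, Lemma 4 gives

$$
\Big\|\sum_{W\in\mathcal K}q_WP_W\Big\|_2\le\sum_{j\ge1}4^{j-1}\Big(\frac\omega4\Big)^j\gamma\le\frac{\gamma\omega}2 . \tag{6}
$$

Now let $\tau$ have $j$ leaves, with every proper subtree having at most $t$ leaves. Apply Lemma 3 at $x=s$ with $J$ a single leaf, and sum over its label. This gives $\sum_\chi w_s(\chi)\le s$, so $\sum_\chi w_\ell(\chi)\le\ell(\omega/4)^{j-1}$. Summing over all such shapes with $j$ leaves, we obtain

$$
\sum_\tau\sum_\chi w_\ell(\chi)\le\ell\omega^{j-1},\qquad\text{and hence}\qquad\sum_{W\in\mathcal K}|W|\,q_W\le4\ell . \tag{7}
$$

Start from the partition of $S$ into singletons, and repeatedly merge two linked parts, breaking ties by a fixed rule. Declare failure as soon as a part has more than $t$ elements. The first such part is the label set of a cluster counted in the first sum of (7), with $j>t$. By (1) and (5),

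$$
\Pr(\text{failure})\le\sum_{j>t}\ell\omega^{j-1}\le2\ell\omega^t\le\nu . \tag{8}
$$

Let $\mathcal C\subseteq\mathcal K$ be the final partition, or the empty family in case of failure. It has at most $\ell$ members, which are disjoint and pairwise unlinked. Disjointness and (1) give

$$
\Pr(\mathcal A\subseteq\mathcal C)\le\prod_{W\in\mathcal A}q_W\qquad\text{for all }\mathcal A\subseteq\mathcal K. \tag{9}
$$

### 6.3. Bounding the interaction between clusters

Define a symmetric block operator $H$ on the external direct sum $\bigoplus_{W\in\mathcal K}\operatorname{span}(B_W)$. Its $(W',W)$ block is $x\mapsto P_{W'}x$ if $W$ and $W'$ are unlinked, and zero otherwise. The diagonal blocks vanish, because a set with nonzero span is linked to itself.

Call $\mathcal X\subseteq\mathcal K$ **bad** if the principal submatrix $H_{\mathcal X\mathcal X}$ has spectral norm greater than $\frac12$. Every superset of a bad family is bad. We first treat independently chosen clusters.

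**Lemma 5.** *If $\mathcal X$ contains each $W\in\mathcal K$ independently with probability $q'_W\le\Lambda q_W$, then $\Pr(\mathcal X\text{ is bad})<\frac12$.*

*Proof.* By (5), (6) and (7),

$$
\Big\|\sum_Wq'_WP_W\Big\|_2\le\frac{\theta^2}{4t^2},\qquad\sum_W|W|\,q'_W\le D. \tag{10}
$$

Color the members of $\mathcal K$ red or blue by fair coins. Let $\mathcal X_1$ and $\mathcal X_2$ be the red and blue parts of $\mathcal X$.

Suppose $\mathcal X$ is bad. Take a unit eigenvector $x$ of $H_{\mathcal X\mathcal X}$ whose eigenvalue has the largest absolute value $\lambda>\frac12$, and split it by color into $x_1$ and $x_2$. The variable $|x_2^\top H_{\mathcal X_2\mathcal X_1}x_1|$ is at most $\lambda/2$. Its mean over the coloring is at least $\lambda/4$, since the diagonal blocks vanish. It is therefore at least $\lambda/8$ with probability at least $\frac13$. In that case $\|H_{\mathcal X_2\mathcal X_1}\|_2>\frac18$, because $\|x_1\|\,\|x_2\|\le\frac12$.

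It now suffices to show, for every fixed coloring, that

$$
\Pr\big(\|H_{\mathcal X_2\mathcal X_1}\|_2>\tfrac18\big)<\tfrac16 .
$$

Given the coloring, $\mathcal X_1$ and $\mathcal X_2$ are independent. For blue $U$, let $F_U$ be the block row $H_{\{U\}\mathcal X_1}$. Consider three events.

1. $\sum_{W\in\mathcal X_1}|W|\le50D$. By Markov's inequality, this fails with probability at most $1/50$.
2. $\|\sum_{W\in\mathcal X_1}P_W\|_2\le u$. By Theorem 5 with $b=1$, this fails with probability at most $8De^{-u}$.
3. $\|F_U\|_F^2\le u\theta$ for all $U\in\mathcal X_2$. For fixed $U$, the quantity $\|F_U\|_F^2$ is a sum of independent terms in $[0,\theta]$, with mean at most $\theta$ by (10). The scalar case of Theorem 5 bounds its failure probability by $8e^{-u}$. Since $\mathrm E|\mathcal X_2|\le D$, the event fails with probability at most $8De^{-u}$.

Condition on an $\mathcal X_1$ satisfying the first two events. Each $U$ is then linked to at most $tu/\theta$ members of $\mathcal X_1$. For $x=(x_W)_{W\in\mathcal X_1}$, we have

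$$
F_Ux=P_U\sum_Wx_W-\sum_{W\text{ linked to }U}P_Ux_W,
$$

and so

$$
\|F_Ux\|^2\le2\Big\|P_U\sum_Wx_W\Big\|^2+\frac{2tu}\theta\sum_W\|P_Ux_W\|^2 .
$$

The second event also gives $\|\sum_Wx_W\|^2\le u\|x\|^2$. By (10),

$$
\sum_Uq'_U\|F_Ux\|^2\le\frac{\theta^2}{4t^2}\Big(2u+\frac{2tu}\theta\Big)\|x\|^2\le u\theta\,\|x\|^2 .
$$

Apply Theorem 5 with $b=u\theta$ to the sum of $F_U^\top F_U$ over those $U\in\mathcal X_2$ with $\|F_U\|_F^2\le u\theta$. The dimension is at most $50D$. Thus the sum has norm at most $u^2\theta=\frac1{64}$, except with probability $400De^{-u}$. On the third event, this sum equals $H_{\mathcal X_2\mathcal X_1}^\top H_{\mathcal X_2\mathcal X_1}$.

The total failure probability is at most $\frac1{50}+\frac{416}{5000}<\frac16$. ∎

The clusters in $\mathcal C$ are dependent, but (9) lets us compare them with independent ones.

**Lemma 6.** $\Pr(\mathcal C\text{ is bad})\le\nu$.

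*Proof.* Suppose not. Choose $0<\alpha\le\min\{1/\Lambda,\ \min_Wq_W\}$, and make $\lceil q_W/\alpha\rceil$ copies of each $W\in\mathcal K$. Let $\mathcal F$ be the increasing family generated by the sets of at most $\ell$ copies whose originals form a bad family. It is nontrivial.

Replace each member of $\mathcal C$ by an independent uniformly random copy. The resulting set lies in $\mathcal F$ with probability greater than $\nu$. By (9), it contains any given set $G$ of copies with probability at most $\alpha^{|G|}$.

Every cover $\mathcal G$ therefore has $\sum_{G\in\mathcal G}\alpha^{|G|}>\nu$. It follows that $\sum_{G\in\mathcal G}(\alpha/\nu)^{|G|}\ge1$, whether or not $\emptyset\in\mathcal G$.

By Theorem 6, keeping each copy with probability $K_0(\alpha/\nu)\log\ell=\Lambda\alpha/2$ produces a member of $\mathcal F$ with probability at least $\frac12$. In this experiment the originals appear independently, and $W$ appears with probability at most $\lceil q_W/\alpha\rceil\Lambda\alpha/2\le\Lambda q_W$. This contradicts Lemma 5. ∎

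*Proof of Theorem 4.* By (8) and Lemma 6, with probability at least $1-2\nu$ the merging succeeds and $\mathcal C$ is not bad. On this event, consider the map $\Sigma:(x_W)_{W\in\mathcal C}\mapsto\sum_Wx_W$. Its range is $\operatorname{span}(B_S)$. Since the parts are pairwise unlinked,

$$
\Sigma^\top\Sigma=I+H_{\mathcal C\mathcal C}\succeq\tfrac12I .
$$

Consequently $\sum_{W\in\mathcal C}P_W=\Sigma\Sigma^\top\succeq\frac12P_S$. By (6), (9) and $\omega\le1/\Lambda\le\nu$,

$$
\mathrm EP_S\preceq2\sum_{W\in\mathcal K}q_WP_W+2\nu I\preceq(\gamma\omega+2\nu)I\preceq\eta I . \qquad∎
$$

### 6.4. Bounding the error from below

*Proof of Theorem 1(ii).* We prove the claims for any $R$ satisfying

$$
0\preceq R\preceq I,\qquad\|\bar g\|_R^2\le\mathcal V_{R,L_+}(g)\quad\text{for all }g. \tag{11}
$$

The fixed point $R=Q_t(L_+)$ satisfies (11), as is seen by taking $y=\bar g$ in (3).

Every decomposition over $B=R^{1/2}A$ has the form $R^{1/2}g$, so (4) holds. Let $\Pi$ project onto $\operatorname{span}(B_S)$. Theorem 4 gives $\mathrm E\Pi\preceq\epsilon\delta I$. Moreover,

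$$
(I-\Pi)R^{1/2}=(I-\Pi)R^{1/2}(I-P_C),
$$

and $(I-\Pi)R^{1/2}$ is a contraction. Therefore $I-P_C\succeq R^{1/2}(I-\Pi)R^{1/2}$, which proves the bound in expectation. The same identity gives $\|Y-P_CY\|\ge\|(I-\Pi)Z\|$ for $Z=R^{1/2}Y$.

By duality of unitarily invariant norms, there is a matrix $\Delta$ of dual norm at most one, with the same singular vectors as $Z$, such that $Z\Delta^\top\succeq0$ and $\operatorname{tr}(Z\Delta^\top)=\|Z\|$. Then

$$
\|(I-\Pi)Z\|\ge\|Z\|-\operatorname{tr}(\Pi Z\Delta^\top).
$$

The last trace is nonnegative and has mean at most $\epsilon\delta\|Z\|$. Markov's inequality completes the proof. ∎

## 7. Discussions and Open Problems

The error of a given distribution can of course be estimated by simulation. Theorem 1 adds a deterministic description of it, with certificates in both directions. Its precision is in the sample size: the two bounds can be far apart when the error drops abruptly between $L_-$ and $L_+$.

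We have not optimized the logarithmic factors. It is open whether some $t=O(\log\ell)$ allows $L_+=O(\ell)$ for fixed $\epsilon$ and $\delta$.

For fixed $t$, the program has polynomial size and the gap is $\ell^{1/t}$ up to logarithms. A polylogarithmic gap costs quasi-polynomial size. Theorem 2 shows that no fixed order avoids this tradeoff, but it does not rule out a different polynomial-time method. Theorem 3 is also stated in exact arithmetic, and we have not studied its numerical behavior.

## 8. Conclusions

The error of independent column sampling is governed, for every matrix, distribution and unitarily invariant norm, by the fixed point of a bias–variance equation for polynomial estimators. Degree $t$ determines the sample size within a factor $\ell^{1/t}$, up to logarithms, and this exponent is sharp. Logarithmic degree determines it within a polylogarithmic factor. The same fixed point lets a deterministic algorithm match random sampling on each instance.

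## Supplement

### A. Proof of Lemma 1

The objective in (3) at $Q^{(j)}$ decreases to the objective at $Q$. Exchanging the infima over $j$ and $g$ gives $\Psi(Q)=Q$.

(a) We have $R\preceq\Psi(R)\preceq I$. Monotonicity then gives $R\preceq Q^{(j)}$ for all $j$, by induction.

(b) Let $\lambda$ be the least number with $Q\preceq\lambda R$, and choose $y\ne0$ with $y^\top Qy=\lambda\,y^\top Ry$. Let $g$ be optimal in (3) for $y$ and $R$. Optimality under rescaling of $g$ gives $(y-\bar g)^\top\bar g=\mathcal V_{R,L}(g)$. Hence $y\ne\bar g$, since otherwise $g=0$ and $y=0$. If $\lambda>1$, then

$$
y^\top Qy\le\|y-\bar g\|^2+\lambda\mathcal V_{R,L}(g)<\lambda\,y^\top\Psi(R)y\le\lambda\,y^\top Ry,
$$

a contradiction.

(c) For all $y$ and $g$,

$$
\|y\|_R^2\le2\|y-\bar g\|_R^2+2\|\bar g\|_R^2\le\|y-\bar g\|^2+\mathcal V_{R,L}(g).
$$

So $R\preceq\Psi(R)$, and (a) applies. ∎

### B. Proof of Theorem 3

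*Regularization.* Take $\delta=\frac14$ and $L=2L_+$. Replace each column of positive probability by $\lceil2L\rceil$ copies that share its probability equally. Call the resulting matrix $A'$, its number of columns $n'$, and its distribution $p'$. Then $Lp'_i\le\frac12$, and the law of the sampled span is unchanged.

With $\alpha=\zeta/\kappa$, put

$$
\hat A=\begin{pmatrix}A'\\ \alpha I\end{pmatrix},\qquad
\hat Y=\begin{pmatrix}Y\\0\end{pmatrix},\qquad
F=\begin{pmatrix}I&-A'/\alpha\\0&I/\alpha\end{pmatrix}.
$$

For any index set, let $P$ and $\hat P$ project onto the corresponding columns of $A'$ and $\hat A$. Then

$$
\|Y-PY\|\le\|\hat Y-\hat P\hat Y\|\le\|Y-PY\|+\zeta\|Y\|. \tag{12}
$$

The first inequality follows by deleting the bottom block. For the second, keep one copy of each original column, forming a submatrix $A_W$, and use the coefficients $A_W^\dagger Y$.

*Finding $R$.* From now on, $\Psi$ refers to $(\hat A,p')$ at rate $L$. The matrix $F$ sends the $i$th column of $\hat A$ to the coordinate vector $(0,e_i)$. So $Fg[\{i\}]$ and $F\bar g$ agree in that coordinate. Keeping only singletons $T$ in the definition of $\mathcal V$ gives $\mathcal V_{F^\top F,L}(g)\ge2\|F\bar g\|^2$.

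By Lemma 1(c) and the bound $\|F\|_2\|F^{-1}\|_2\le4n'/\alpha$, every iterate satisfies

$$
Q^{(j)}\succeq\frac{F^\top F}{2\|F\|_2^2}\succeq\frac{\alpha^2}{32\,n'^2}\,I .
$$

Within $O((m+n')\log(n'/\alpha))$ iterations we therefore find an iterate $R$ with $\det\Psi(R)\ge\frac12\det R$. Since $\Psi(R)\preceq R$, this implies $\Psi(R)\succeq R/2$. Thus

$$
\|\bar g\|_R^2\le2\mathcal V_{R,L}(g)\le\mathcal V_{R,L_+}(g),
$$

which is (11). The lower bound of Section 6.4 holds with probability at least $\frac34$. Together with (12), it shows that for every $Y$ and every unitarily invariant norm,

$$
(1-\epsilon)\|R^{1/2}\hat Y\|\le\operatorname{median}\|Y-P_CY\|+\zeta\|Y\|. \tag{13}
$$

*Selecting columns.* Choose a prime $q\in[n',2n']$ and a uniformly random polynomial $\psi$ of degree less than $2t$ over $\mathbb F_q$. Include $i$ in the batch when $\psi(i)\in\{0,\dots,\lceil qLp_i'\rceil-1\}$. Let $z_i$ be the indicator of this event divided by its probability.

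This is a batch of rate $L$, with mean size at most $L+1$ and at most $(2n')^{2t}$ outcomes. We can therefore compute $\bar\Pi$ of Section 6.1 by enumeration.

While $\phi_j>2\beta^2$, choose the outcome $T$ of the next batch that minimizes

$$
\frac{\phi_{j+1}}{\phi_j}+\frac{\beta|T|}{2L+2}.
$$

By Lemma 2, the minimum is at most $1-\beta/2$. Hence $|T|\le(2L+2)/\beta$, and

$$
\phi_{j+1}\le\phi_j\exp\Big(-\frac\beta2-\frac{\beta|T|}{2L+2}\Big).
$$

Since $\phi_0\le L+1$, the process stops after $O(\beta^{-1}\log(L/\beta))$ rounds. It selects $O(L\beta^{-1}\log(L/\beta))$ columns in total.

At that point, Lemma 2 gives $I-\hat P\preceq(1+\epsilon)R$. Let $C'$ consist of the originals of the selected columns. Then (12) and (13) give the error bound, after dividing $\epsilon$ and $\zeta$ by absolute constants.

Each evaluation of $\Psi$ minimizes a quadratic form in at most $t\,n'^t$ variables, and each round examines at most $(2n')^{2t}$ batches. This gives the stated running time. ∎

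### C. Proofs of the corollaries

*Corollary 1.* Let $L=L_-$, $Q=Q_1(L)$, $Y=AV_1$ and $Z=Y^\top QY$. For $x\in\mathbb R^k$, use the decomposition $g_{\{i\}}=(v_i^\top x)a_i$ of $Yx$ in the fixed point equation. Since $a_i=Yv_i+r_i$ and $Q\preceq I$, this gives

$$
Z\preceq\sum_i\frac{\|a_i\|_Q^2}{Lp_i}v_iv_i^\top\preceq2\sum_i\frac{v_i^\top Zv_i}{Lp_i}v_iv_i^\top+\frac2LG .
$$

We have $\|v_i\|^2/(Lp_i)\le\frac14$ and $\sum_iv_iv_i^\top=I$. So the first term on the right has trace at most $\frac12\operatorname{tr}Z$ and spectral norm at most $\frac12\|Z\|_2$. Hence $\|Q^{1/2}Y\|_\xi^2\le\frac4L\|G^{1/2}\|_\xi^2$.

Finally,

$$
A-P_CA_k=(A-A_k)+(I-P_C)YV_1^\top,
$$

and the two terms have orthogonal row spaces. Apply Theorem 1(i) to the second term. ∎

*Corollary 2.* Let $\hat P$ project onto the sampled columns of the stacked matrix, and let $Y=\binom{I_m}{0}$. Then

$$
Y^\top(I-\hat P)Y=I-C(C^\top C+\lambda I)^{-1}C^\top=\lambda(CC^\top+\lambda I)^{-1}.
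$$

Apply Theorem 1 to $Y$ in the spectral norm or in the Frobenius norm. ∎
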